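# A Complexity Dichotomy for Selecting Chromosomes under Continuous Semialgebraic or Piecewise-Linear Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In genomic block selection, one picks one of $C$ score vectors in each of $M$ blocks to minimize a loss of their sum in $\mathbb R^T$. Zuk (WABI 2026) proved weak NP-hardness for two particular losses. Quasiconcave losses are known to be tractable for fixed $T$. We find the boundary between easy and hard losses when $T$ and the loss are fixed and the scores are rational. It is determined by whether the loss has arbitrarily narrow *wells* along lines. Let the loss be continuous and semialgebraic, or piecewise linear, with rational coefficients. If it has such wells, the decision problem is NP-complete with two copies. Otherwise the problem is solvable in polynomial time with any number of copies. The tractable class includes losses that are not even locally quasiconcave.

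For uniform limits of piecewise-linear losses, we further prove that the limiting depth of the wells is exactly the threshold for polynomial-time additive approximation, unless P = NP. For the expected number of failed threshold traits, this threshold is $\lfloor T/2\rfloor$. All upper bounds come from one algorithm, which lists polynomially many candidates without evaluating the loss.

**Keywords and phrases** genomic block selection, complexity dichotomy, approximation threshold, Minkowski sums, ε-nets

## 1 Introduction

Chromosome substitution in crops and chromosome transfer in yeast allow a genome to be assembled from several donors. Under an additive model, each chromosome contributes a vector of polygenic scores, and the assembled genome is judged by a loss applied to the sum. Zuk [16] formalized this task and proved NP-completeness for a stabilizing loss with one trait and NP-hardness for an all-pass loss with two traits, both with two donors. The same work gives a pseudo-polynomial algorithm for any fixed number of traits. It does not classify the threshold-linear loss used in its simulations.

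The problem is a case of nonlinear combinatorial optimization in fixed dimension [5], and two kinds of general algorithms apply to it. The first requires small integer scores. For example, Chen, Mao and Zhang [6] solve subset sum for $M$ integer vectors in $[-\Delta,\Delta]^T$ in time $O_{T,\varepsilon}(M+\Delta^{T+\varepsilon})$. The second allows arbitrary scores but requires an optimum at a vertex of the convex hull of the achievable sums, as happens for quasiconcave losses. These vertices can be listed in polynomial time by results of Gritzmann and Sturmfels [10] and Onn and Rothblum [13]; see [11] for recent work in this direction. We know of no earlier classification of the losses themselves.

This leaves two questions for a fixed number of traits:

1. Which losses can be minimized in polynomial time? Is quasiconcavity necessary?
2. For a hard loss, how close to the optimal gain can a polynomial-time algorithm come?

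We make three contributions. First, we answer Question 1 for all continuous semialgebraic losses and all piecewise-linear losses with rational coefficients (Theorem 3). Quasiconcavity is not necessary. Second, we answer Question 2 for all uniform limits of piecewise-linear losses (Theorem 4), a class containing both threshold losses of [16]. The two hardness results of [16] follow as special cases of these theorems. Third, we prove a covering theorem for sums of finite sets (Theorem 7), which supplies the algorithms and is the main technical result. The lower bounds use Partition, as in [16]. The covering theorem shows that, for these classes of losses, placing Partition along a line is the only source of hardness.

## 2 The Selection Problem and the Wells of a Loss

### 2.1 Background

Following [16], a tensor $\boldsymbol X$ assigns a score vector $x_{ij}\in\mathbb Q^T$ to copy $j\in[C]$ of block $i\in[M]$, where $[n]=\{1,\dots,n\}$. A selection $\mathbf c\in[C]^M$ has score $\boldsymbol X_{\mathbf c}=\sum_i x_{ic_i}$.

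▶ **Problem 1.** *Fix $T$ and $\mathcal L:\mathbb R^T\to\mathbb R$. Given $\boldsymbol X$, encoded in binary, find a selection attaining $\mathrm{OPT}=\min_{\mathbf c}\mathcal L(\boldsymbol X_{\mathbf c})$.*

The decision version asks whether $\mathrm{OPT}\le\tau$ for a given rational $\tau$. A selection is *$\gamma$-optimal* if its loss is at most $\mathrm{OPT}+\gamma$. Equivalently, its gain over random selection is within $\gamma$ of the best gain.

### 2.2 Preliminaries

**Classes of losses.** A loss is *quasiconcave* if every set $\{\mathcal L>\tau\}$ is convex. It is *semialgebraic* if its graph is defined by a Boolean combination of polynomial inequalities with rational coefficients. It is *piecewise linear* if $\mathbb R^T$ has a finite partition into cells, each defined by a system of strict or weak rational linear inequalities, on each of which $\mathcal L$ is a rational affine function. Such a loss may be discontinuous.

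**Real algebraic geometry.** We use three standard facts [4, 7].

- **(R1)** First-order formulas over the reals admit effective quantifier elimination.
- **(R2)** For semialgebraic $\mathcal L$, the number of connected components of $\{\mathcal L>\tau\}$ is bounded independently of $\tau$.
- **(R3)** For a fixed number of integer polynomials of fixed degree in a fixed number of variables, a cylindrical algebraic decomposition can be computed in polynomial time, with a rational point in every full-dimensional cell.

By (R1), for a fixed semialgebraic loss, the comparisons $\mathcal L(x)\le\mathcal L(y)$ and $\mathcal L(x)\le\tau$ take polynomial time on rational arguments.

**Half-spaces and nets.** A *half-space* is a set $\{x:\xi\cdot x\ge z\}$, where $\xi=0$ is allowed. The ε-net theorem [12] states that, for a probability measure on a finite set and a family of subsets of VC-dimension at most $d$, some set of size bounded in terms of $d$ and $\varepsilon$ meets every member of measure at least $\varepsilon$.

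### 2.3 Wells

▶ **Definition 2.** *Let $\kappa\ge1$ and $\gamma\ge0$. A pair $p,v\in\mathbb R^T$ is a $(\kappa,\gamma)$-well of $\mathcal L$ if*

$$\mathcal L(p+\theta v)>\mathcal L(p)+\gamma\qquad\text{for all real }\theta\text{ with }1\le|\theta|\le\kappa .$$

*A $\kappa$-well is a $(\kappa,0)$-well. The loss is* sharp *if it has a $\kappa$-well for every $\kappa$, and* blunt *otherwise. Its* depth *$D(\mathcal L)\in[0,\infty]$ is the supremum of those $\gamma$ for which $(\kappa,\gamma)$-wells exist for every $\kappa$. A blunt loss has depth zero.*

The well may move and change scale as $\kappa$ grows. Quasiconcave losses have no wells at all. Table 1 gives further examples. Its last loss, for $\lambda>1$, is blunt but is not quasiconcave in any neighborhood of the origin.

**Table 1.** Consequences for particular losses (Section 4 and Appendix B). Weights are nonnegative and rational, $w(S)=\sum_{k\in S}w_k$, and $\lambda\ge0$ is rational.

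| Loss | Status in [16] | Result here |
|---|---|---|
| Linear | polynomial | blunt |
| Stabilizing, $w\ne0$ | NP-complete | sharp |
| Threshold-linear | not classified | approximation threshold $\max_S\min\{w(S),w([T]\setminus S)\}$ |
| All-pass, $T\ge2$ | NP-hard | approximation threshold $1$ |
| $\max\{0,\ x-\lambda\lvert y\rvert,\ y-\lambda\lvert x\rvert\}$ | not considered | polynomial for $\lambda>1$, NP-complete for $\lambda\le1$ |

## 3 Algorithms and Complexity

Section 3.1 states the two classifications and proves the lower bounds. Section 3.2 describes the algorithm, Section 3.3 analyzes it, and Section 3.4 derives the upper bounds.

### 3.1 Computational Complexity

▶ **Theorem 3** (Dichotomy). *Fix $T$ and a loss $\mathcal L$ that is either continuous and semialgebraic, or piecewise linear.*

*(a) If $\mathcal L$ is blunt, Problem 1 is solvable in deterministic polynomial time, with $M$ and $C$ part of the input.*

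*(b) If $\mathcal L$ is sharp, Problem 1 is NP-hard and its decision version is NP-complete, even for $C=2$.*

Sharpness is a first-order sentence, so (R1) decides which case holds from a formula for $\mathcal L$.

▶ **Theorem 4** (Approximation threshold). *Fix $T$, a constant $\gamma\ge0$, and a loss $\mathcal L$ that is a uniform limit on $\mathbb R^T$ of piecewise-linear losses.*

*(a) If $\gamma>D(\mathcal L)$, a $\gamma$-optimal selection can be found in deterministic polynomial time.*

*(b) If $\gamma<D(\mathcal L)$, finding one is NP-hard, even for $C=2$.*

▶ **Lemma 5.** *Suppose that, given an integer $\kappa$ in binary, a rational $(\kappa,\gamma)$-well of $\mathcal L$ can be computed in polynomial time. Then finding a $\gamma$-optimal selection is NP-hard for $C=2$.*

**Proof.** Let $a_1,\dots,a_M$ be a Partition instance [9], and compute a well $(p,v)$ for $\kappa=\sum_i a_i$. Put $x_{i1}=p/M+a_iv$ and $x_{i2}=p/M-a_iv$. Each score is $p+\theta v$ for an integer $\theta$ with $|\theta|\le\kappa$, and $\theta=0$ exactly for balanced partitions. If one exists, then $\mathrm{OPT}\le\mathcal L(p)$, so every $\gamma$-optimal selection has $\theta=0$. ◀

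▶ **Lemma 6.** *Let $\mathcal L$ be piecewise linear and let $\gamma\ge0$ be rational. If $(\kappa,\gamma)$-wells exist for all $\kappa$, a rational one can be computed in time polynomial in $\log\kappa$.*

**Proof.** Let $\mathcal L$ have $N$ cells, and take a $(\kappa^{2N},\gamma)$-well $(p,v_0)$. Since cells are convex, each of the two sequences $p\pm\kappa^hv_0$, $h=0,\dots,2N$, changes cell at most $N-1$ times. Hence there is an $h$ for which neither changes cell between $h$ and $h+1$. For $v=\kappa^hv_0$ there are then cells $Q_0,Q_+,Q_-$ such that

$$p\in Q_0,\qquad p+v,\ p+\kappa v\in Q_+,\qquad p-v,\ p-\kappa v\in Q_-,$$

and the loss at each of the last four points exceeds $\mathcal L(p)+\gamma$. For a fixed triple of cells these conditions are rational linear inequalities in $(p,v)$, and every solution is a $(\kappa,\gamma)$-well. Solve the $N^3$ systems by linear programming. ◀

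**Proof of Theorem 3(b).** Membership in NP follows from (R1). For a piecewise-linear loss, apply Lemmas 5 and 6 with $\gamma=0$, and use $\tau=\mathcal L(p)$ for the decision version.

For a continuous semialgebraic loss, consider

$$W_\kappa=\{(p,v,\tau):\ \mathcal L(p)<\tau<\mathcal L(p+\theta v)\text{ whenever }1\le|\theta|\le\kappa\}.$$

By sharpness, continuity and compactness of the range of $\theta$, this set is nonempty and open. By (R1), it is defined by one fixed quantifier-free formula in $(\kappa,p,v,\tau)$. Substituting $\kappa$ gives coefficients with $O(\log\kappa)$ bits. In a decomposition for these polynomials, $W_\kappa$ contains a full-dimensional cell, so (R3) finds a rational point of $W_\kappa$ in polynomial time. The instance in Lemma 5 then has $\mathrm{OPT}\le\tau$ exactly when a balanced partition exists. ◀

**Proof of Theorem 4(b).** Choose $\varepsilon>0$ and a rational $\gamma'$ with $\gamma+2\varepsilon\le\gamma'$ and $\gamma'+2\varepsilon<D(\mathcal L)$. Fix a piecewise-linear $\mathcal L'$ with $|\mathcal L-\mathcal L'|\le\varepsilon$. It has $(\kappa,\gamma')$-wells for all $\kappa$, and Lemma 6 computes them. They are $(\kappa,\gamma)$-wells of $\mathcal L$, so Lemma 5 applies. ◀

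### 3.2 A Candidate-List Algorithm

Vertex enumeration picks, in every block, the copy that is extreme in a common direction. We first filter the copies by how the other copies lie around them. A *$K$-rule* is a Boolean combination $\Omega\subseteq\mathbb R^T$ of at most $K$ half-spaces. Copy $j$ of block $i$ is *admissible* for $\Omega$ if $x_{ij'}-x_{ij}\in\Omega$ for all $j'\in[C]$.

**Algorithm 1** Listing Candidate Genomes.

**Input:** a score tensor $\boldsymbol X$. **Parameter:** an integer $K$.

1. Go through all $K$-rules $\Omega$, all partitions of $[M]$ into consecutive, possibly empty intervals $I_0,\dots,I_T$, and all directions $\xi_0,\dots,\xi_T\in\mathbb R^T$.
2. For each such choice, form a *greedy selection*: in block $i\in I_h$, take the admissible copy maximizing $\xi_h\cdot x_{ij}$. Break ties by index, and take copy 1 if none is admissible.
3. Output every selection that differs from a greedy selection in at most $K$ blocks.

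For fixed $T$ and $K$ this takes polynomial time. Let $Y$ be the set of the at most $MC^2$ differences $x_{ij'}-x_{ij}$. A rule matters only through $\Omega\cap Y$, and a direction only through $\{y\in Y:\xi\cdot y\ge0\}$. Half-spaces cut out $O(|Y|^{T+1})$ subsets of $Y$. These can be listed by adding one point at a time and testing both extensions by linear programming. The same holds for half-spaces through the origin. There are at most $2^{2^K}$ Boolean combinations of $K$ given half-spaces and at most $(M+1)^T$ partitions. Step 3 multiplies the count by at most $(MC+1)^K$.

▶ **Theorem 7** (Covering). *For all integers $T,N\ge1$ and $\kappa\ge2$ there is a $K$ such that the following holds for every $\boldsymbol X$. Let $U\subseteq\mathbb R^T$ be a union of at most $N$ pairwise disjoint convex sets, and suppose that $U$ contains the score of every selection listed by Algorithm 1. Then for every selection $\mathbf c$ there is a vector $v$, possibly zero, such that*

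$$\boldsymbol X_{\mathbf c}+\theta v\in U\qquad\text{whenever }1\le|\theta|\le\kappa .$$

The closest geometric result we know is due to Bárány and Lehel [3]: a compact set in fixed dimension is covered by the axis-parallel boxes spanned by pairs from a subset of bounded size. Here the set has up to $C^M$ points and is given implicitly. Moreover, one efficiently computed list must serve all sets $U$.

### 3.3 Analysis of the Algorithm

We try to identify $\mathbf c$ by a rule that contains every single-block change away from $\mathbf c$ but none of their negatives. This succeeds down to some resolution. At that resolution, the failure yields many changes that nearly come in opposite pairs. Their sums outweigh the remaining uncertainty and produce the two segments in Theorem 7.

Fix $\mathbf c$ and write $a=\boldsymbol X_{\mathbf c}$. A *move* is a vector $x_{ij}-x_{ic_i}$, labelled with its block $i$. A *test* is a block or a half-space. A block *hits* a pair of moves $(d,d')$ if one of the moves belongs to it. A half-space *hits* the pair if it contains exactly one of $d$ and $-d'$. A set of pairs is *$\delta$-spread* if it carries a probability distribution under which every test hits with probability at most $\delta$. The empty set is not spread.

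The next lemma combines duality with ε-nets, as in [1, 2].

▶ **Lemma 8.** *There is an $H=H(T,\delta)$ such that, if a set of pairs is not $\delta$-spread, some set of at most $H$ tests hits all its pairs.*

**Proof.** Assume that the set is nonempty. Tests have only finitely many different effects on it. By the minimax theorem, some finitely supported distribution on tests hits each pair with probability greater than $\delta$.

Take the at most $4/\delta$ blocks of mass at least $\delta/4$. Any pair that they miss is hit by half-spaces of total mass at least $\delta/2$. View a half-space as a point $(\xi,z)\in\mathbb R^{T+1}$. Those hitting a given pair form the symmetric difference of two half-spaces of $\mathbb R^{T+1}$. These sets have VC-dimension bounded in terms of $T$, so a $(\delta/2)$-net of bounded size hits all remaining pairs. ◀

We also need an ordered form of the Shapley–Folkman lemma [14], proved in Appendix A.1. Guessing a bounded number of blocks and rounding a fractional solution for the rest is familiar from knapsack approximation [8].

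▶ **Lemma 9.** *Let $P_1,\dots,P_M\subseteq\mathbb R^T$ be nonempty polytopes whose sum has dimension at most $d$, and let $a\in\sum_iP_i$. There are points $y_i\in P_i$ summing to $a$, a partition of $[M]$ into consecutive, possibly empty intervals $I_0,\dots,I_d$, and directions $\xi_0,\dots,\xi_d$ with the following property. For all but at most $d$ indices $i$, the point $y_i$ is the unique maximizer of $\xi_h$ over $P_i$, where $i\in I_h$.*

**Proof of Theorem 7.** Define the following constants, which depend only on $T,N,\kappa$:

$$F=N^2,\qquad t_h=(2T+1)\kappa^h\quad(0\le h\le4F+1),\qquad r=t_{4F+1},\qquad \Theta=3^{F(4F+2)},$$

$$n=16F^2,\qquad b=2(T+1)\,n\,r\,\Theta^2,\qquad \delta=\frac1{4n(b+2n)}.$$

Let $H=H(T,\delta)$ and $K=F(2H+2)+b+T$.

Write $U=U_1\sqcup\dots\sqcup U_N$ with each $U_l$ convex. The listed scores in different pieces have disjoint compact convex hulls, which can be strictly separated. Padding with constant functions, we obtain affine functions $\psi_1,\dots,\psi_F$ such that

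$$\text{listed scores with the same sign vector }(\operatorname{sign}\psi_f)_{f\in[F]}\text{ lie in the same }U_l. \tag{1}$$

Let $u_f$ be the linear part of $\psi_f$.

**Step 1: a resolution for each $f$.** For $s\ge0$, let $\mathcal P_f(s)$ be the set of pairs of moves $(d,d')$ with $u_f(d)>s$ and $u_f(d')<-s$. This is a decreasing, right-continuous step function of $s$, and it is eventually empty. Let $s_f$ be the least $s\ge0$ for which it is not $\delta$-spread.

If $s_f>0$, consider $s$ slightly below $s_f$. We obtain a distribution $\mu_f$ on pairs satisfying

$$u_f(d)\ge s_f,\qquad u_f(d')\le-s_f, \tag{2}$$

under which every test hits with probability at most $\delta$.

**Step 2: a rule that attains these resolutions.** For each $f$, Lemma 8 gives at most $H$ tests hitting all of $\mathcal P_f(s_f)$. Let $J$ be the set of all blocks among these tests, so that $|J|\le FH$.

The half-spaces chosen for $f$ partition $\mathbb R^T$ into classes according to membership. Let $\Gamma_f$ be the union of the classes that contain a move $d$ from a block outside $J$ with $u_f(d)>s_f$. Suppose that $d'$ is a move from outside $J$ with $u_f(d')<-s_f$. For every such $d$, the pair $(d,d')$ must be hit by a half-space. Hence $-d'\notin\Gamma_f$.

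Let $\Omega$ consist of all $y$ that satisfy, for every $f$,

$$u_f(y)>s_f\ \Rightarrow\ y\in\Gamma_f,\qquad\qquad u_f(y)<-s_f\ \Rightarrow\ -y\notin\Gamma_f .$$

This is a $K$-rule. It contains every move from outside $J$, so $c_i$ is admissible for all $i\notin J$. If both $y$ and $-y$ lie in $\Omega$, the two implications force $|u_f(y)|\le s_f$. Therefore

$$|u_f(x_{ij}-x_{ij'})|\le s_f\quad\text{for all }f\text{ and all admissible copies }j,j'\text{ of a block }i. \tag{3}$$

**Step 3: opposite combinations of moves.** A *compound move* is a sum of at most $n$ moves from distinct blocks, labelled with those blocks. The empty sum is allowed. Call a compound move $m$ *long* if $|u_f(m)|\ge s_f$ for all $f$. Its *type* records, for every $f$ and $h$, which of the three *zones*

$$(-\infty,-Ts_f),\qquad[-Ts_f,Ts_f],\qquad(Ts_f,\infty)$$

contains $\psi_f(a+t_hm)$. There are at most $\Theta$ types.

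*Claim.* Let $B$ be a set of at most $b$ blocks. There are types $\alpha,\beta$ and a vector $g$ such that $g$ is a convex combination of at most $T+1$ long compound moves of type $\alpha$, and $-g$ is such a combination of type $\beta$. All these compound moves can be chosen to avoid $B$.

To prove the claim, for each $f$ with $s_f>0$ draw $16F$ pairs from $\mu_f$, and keep the first $n_f$ of them, where $n_f$ is uniform in $[16F]$. All draws are independent. Let $m$ be the sum of the first components of all kept pairs, and $m'$ the sum of the second components.

Fix such an $f$ and condition on everything except $n_f$. By (2), increasing $n_f$ by one increases $u_f(m)$ by at least $s_f$. Thus $|u_f(m)|<s_f$ for at most two values of $n_f$. The same holds for $m'$. The probability that any of these events occurs is at most $4F/(16F)=1/4$.

Each drawn pair uses a block of $B$ or of an earlier pair with probability at most $(b+2n)\delta$. At most $n$ pairs are drawn, so this also happens with total probability at most $1/4$.

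Hence, with probability at least $1/2$, both $m$ and $m'$ are long compound moves avoiding $B$. For some $\alpha,\beta$, the event $E$ that they are such moves, of types $\alpha$ and $\beta$ respectively, has probability at least $1/(2\Theta^2)$.

Suppose that the values of $m$ on $E$ and the values of $-m'$ on $E$ have disjoint convex hulls. Then some half-space $G$ satisfies

$$\Pr[m\in G,\ -m'\notin G]\ge 1/(2\Theta^2).$$

Pass from $m$ to $-m'$ by replacing the summands $d$ with $-d'$, one pair at a time. Condition on all the $n_f$ and on the other pairs. A replacement changes membership in $G$ only if a fixed translate of $G$ hits the current pair, which has probability at most $\delta$. The displayed probability is therefore at most $n\delta<1/(2\Theta^2)$, a contradiction.

So the two hulls share a point $g$, and Carathéodory's theorem proves the claim.

Each application of the claim uses at most $2(T+1)n$ blocks. Apply it $r\Theta^2$ times, always avoiding the blocks used earlier. By pigeonhole we obtain vectors $g_1,\dots,g_r$ with the same pair of types $(\alpha,\beta)$, whose representations use pairwise disjoint sets of blocks. From now on $B$ is the union of these sets, so $|B|\le b$. Put $\bar g=\frac1r\sum_\rho g_\rho$.

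**Step 4: rounding.** For $i\in J\cup B$, let $P_i=\{x_{ic_i}\}$. For other $i$, let $P_i$ be the convex hull of the score vectors of the admissible copies. Then $a\in\sum_iP_i$, and we apply Lemma 9 with $d=T$.

Define a random selection $\hat{\mathbf c}$ as follows. On $J\cup B$ it equals $\mathbf c$. In each exceptional block outside $J\cup B$, it takes a random admissible copy with mean score $y_i$. Elsewhere it takes the greedy copy for $\Omega$, $(I_h)$ and $(\xi_h)$, whose score is $y_i$. By (3),

$$\mathbb E\,\boldsymbol X_{\hat{\mathbf c}}=a,\qquad |u_f(\boldsymbol X_{\hat{\mathbf c}}-a)|\le Ts_f\quad\text{for all }f\text{ and all outcomes}. \tag{4}$$

Any selection obtained from $\hat{\mathbf c}$ by changing blocks in $B$ differs from a greedy selection in at most $FH+b+T\le K$ blocks. It is therefore listed.

**Step 5: the two segments.** For a long compound move $m$, the sequence $\psi_f(a+t_hm)$ is monotone in $h$, so it changes zone at most twice. Among the $4F+1$ steps from $h$ to $h+1$, there is thus one at which neither $\alpha$ nor $\beta$ changes zone for any $f$. Fix this $h$. If $s_f>0$, the repeated zone is not the middle one, because

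$$(t_{h+1}-t_h)\,|u_f(m)|\ge(2T+1)s_f .$$

Let $t\in\{t_h,t_{h+1}\}$. Choose a uniformly random $t$-element subset $I\subseteq[r]$. For each $\rho\in I$, draw a compound move $m_\rho$ of type $\alpha$ from the convex combination representing $g_\rho$. These moves use disjoint blocks of $B$, on which $\hat{\mathbf c}=\mathbf c$. Hence

$$x=\boldsymbol X_{\hat{\mathbf c}}+\sum_{\rho\in I}m_\rho$$

is always a listed score, and $\mathbb E\,x=a+t\bar g$. Moreover,

$$\psi_f(x)=u_f(\boldsymbol X_{\hat{\mathbf c}}-a)+\frac1t\sum_{\rho\in I}\psi_f(a+tm_\rho).$$

The average on the right lies in the zone prescribed by $\alpha$. If that zone is an outer one, (4) shows that it determines the sign of $\psi_f(x)$. If it is the middle one, then $s_f=0$ and $\psi_f(x)=0$.

All outcomes $x$, for both values of $t$, therefore have the same sign vector. By (1) they lie in one convex set $U_l$. This set contains their expectations $a+t_h\bar g$ and $a+\kappa t_h\bar g$, and the segment between them. The same argument with $\beta$ and $-g_\rho$ puts the opposite segment in some $U_{l'}$. The theorem follows with $v=t_h\bar g$. ◀

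### 3.4 Exact and Approximate Optimization

The following form of Tietze's local criterion for convexity (see [15]) is proved in Appendix A.2.

▶ **Lemma 10.** *If $\mathcal L$ is continuous and blunt, every connected component of $\{\mathcal L>\tau\}$ is convex.*

**Proof of Theorem 3(a).** Choose an integer $\kappa\ge2$ for which there is no $\kappa$-well. The set $U=\{\mathcal L>\mathrm{OPT}\}$ is a disjoint union of at most $N$ convex sets, where $N$ depends only on $\mathcal L$. For a piecewise-linear loss, intersect $U$ with the cells. For a continuous semialgebraic loss, use (R2) and Lemma 10.

Run Algorithm 1 with the $K$ of Theorem 7, and return the listed selection of least loss. If it is not optimal, all listed scores lie in $U$. Theorem 7, applied to an optimal selection, then gives a $\kappa$-well, a contradiction. ◀

**Proof of Theorem 4(a).** Choose $\varepsilon>0$ with $\gamma-4\varepsilon>D(\mathcal L)$, and an integer $\kappa\ge2$ for which $\mathcal L$ has no $(\kappa,\gamma-4\varepsilon)$-well. Fix a piecewise-linear $\mathcal L'$ with $N$ cells and $|\mathcal L-\mathcal L'|\le\varepsilon$. It has no $(\kappa,\gamma-2\varepsilon)$-well.

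Let $a$ be an optimal score for $\mathcal L$. By Theorem 7, the set $\{\mathcal L'>\mathcal L'(a)+\gamma-2\varepsilon\}$ cannot contain all listed scores. The listed score $x$ minimizing $\mathcal L'$ thus satisfies

$$\mathcal L(x)\le\mathcal L'(x)+\varepsilon\le\mathcal L'(a)+\gamma-\varepsilon\le\mathrm{OPT}+\gamma .$$

The algorithm evaluates only $\mathcal L'$, so it runs in polynomial time. ◀

The same criterion tells us, with no complexity assumption, how many partial selections must be kept if the remaining blocks may contribute any vector $y$.

▶ **Corollary 11.** *Fix $T$ and a continuous loss whose sets $\{\mathcal L>\tau\}$ have boundedly many components. If it is blunt, Algorithm 1 with a suitable $K$ gives one polynomial-size list containing a minimizer of $\mathcal L(\boldsymbol X_{\mathbf c}+y)$ for every $y\in\mathbb R^T$. If it is sharp, then for all $M,C$ there is a real tensor for which such a list must contain all $C^M$ selections.*

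**Proof.** In the blunt case, the argument for Theorem 3(a) applies to all translates of $\mathcal L$ with the same $N$ and $\kappa$. In the sharp case, take a $C^M$-well $(p,v)$ and put $x_{ij}=(j-1)C^{i-1}v$. Then $\mathbf c$ is the unique minimizer for $y=p-\boldsymbol X_{\mathbf c}$. ◀

## 4 Attainable Gain: Threshold Traits

In the liability model of [16], trait $k$ passes if its score plus a centered Gaussian residual of variance $\sigma_k^2>0$ reaches a threshold $z_k$. This has probability $\pi_k(x_k)=\Phi((x_k-z_k)/\sigma_k)$, where $\Phi$ is the standard normal distribution function. The threshold-linear loss is $\sum_kw_k(1-\pi_k(x_k))$, with $w\ge0$. The all-pass loss is minus the probability that all traits pass. The residuals may be correlated.

▶ **Corollary 12.** *Fix $T$ and the model parameters. Theorem 4 applies to both losses. The threshold-linear loss has depth*

$$\max_{S\subseteq[T]}\ \min\{w(S),\,w([T]\setminus S)\},$$

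*which is $\lfloor T/2\rfloor$ for unit weights. For $T\ge2$, the all-pass loss has depth $1$.*

**Proof.** For both losses, $|\mathcal L(x)-\mathcal L(y)|$ is at most a constant times $\sum_k|\pi_k(x_k)-\pi_k(y_k)|$. For the all-pass loss this is a union bound. Cut each axis at finitely many rational points so that $\pi_k$ varies by at most $\varepsilon$ on each piece. A suitable rational constant on each resulting box approximates $\mathcal L$ uniformly within $O(\varepsilon)$.

For the threshold-linear loss, take any $p,v$ and let $S=\{k:v_k\ge0\}$. Then

$$\mathcal L(p+v)\le\mathcal L(p)+w([T]\setminus S),\qquad \mathcal L(p-v)\le\mathcal L(p)+w(S),$$

which bounds the depth from above. Conversely, given $S$, put $p=R\mathbf 1$ and $v=2R(\mathbf 1_S-\mathbf 1_{[T]\setminus S})$. As $R\to\infty$, we have $\mathcal L(p)\to0$. Also $\mathcal L(p+\theta v)$ tends to $w([T]\setminus S)$ uniformly for $\theta\ge1$, and to $w(S)$ uniformly for $\theta\le-1$.

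For the all-pass loss, use the same $p,v$ with $S=\{1\}$. Then $\mathcal L(p)\to-1$, and $\mathcal L(p+\theta v)\to0$ uniformly for $|\theta|\ge1$. The loss takes values in $[-1,0]$, so its depth is $1$. ◀

In particular, the threshold-linear problem is NP-hard as soon as two weights are positive. For the all-pass loss with $T\ge2$, every nontrivial constant additive guarantee is NP-hard. The stabilizing loss $\sum_kw_kx_k^2$ is sharp if some $w_k>0$, as shown by $p=0$ and $v=e_k$. For rational weights, Theorem 3 thus recovers its NP-completeness.

## 5 Discussion

For the classes of losses studied here, narrow wells determine whether block selection is hard, and their depth determines how well it can be approximated.

These are classification results. The constant $K$ is very large, so Algorithm 1 does not compete with the practical methods of [16]. The hard instances use scores of large magnitude or high precision. They are consistent with the pseudo-polynomial algorithm and the favorable simulations in that paper.

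Some regularity of the loss is necessary: Appendix B gives a blunt Lipschitz loss that is NP-hard. We leave open the classification of discontinuous semialgebraic losses that are not piecewise linear, and whether Theorem 4 holds for all continuous semialgebraic losses. It would also be useful to remove $\kappa$ from the exponent of the running time.

## A Geometric Details

### A.1 Proof of the rounding lemma

**Proof of Lemma 9.** We use induction on $d$, and interpret an empty sum of polytopes as $\{0\}$. Choose $\xi_0$ with a unique maximizer $v_i$ on every $P_i$. If $a=\sum_iv_i$, we are done. This covers the case $d=0$.

Otherwise, let $i$ be the least index such that

$$a-v_1-\dots-v_i\notin Z':=P_{i+1}+\dots+P_M,$$

and put $a'=a-v_1-\dots-v_{i-1}$. By minimality, $a'-y\in Z'$ for some $y\in P_i$. Let $y_i$ be the last point on the segment from $y$ to $v_i$ with $a'-y_i\in Z'$. Then $y_i\ne v_i$.

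Let $G$ be the face of $Z'$ containing $a'-y_i$ in its relative interior. The vector $y-v_i$ is parallel to $\sum_lP_l$. It is not parallel to $G$, since otherwise $y_i$ could move further. Every direction of $G$ is also a direction of $\sum_lP_l$, so $\dim G\le d-1$.

Let $\xi$, possibly zero, be maximized over $Z'$ exactly on $G$. Then $G$ is the sum over $l>i$ of the faces of $P_l$ that maximize $\xi$. Apply the induction hypothesis to these faces and to $a'-y_i$. It gives $d$ intervals, directions $\xi'_1,\dots,\xi'_d$, and at most $d-1$ exceptions. For small $\eta>0$, a unique maximizer of $\xi'_h$ over such a face is the unique maximizer of $\xi_h=\xi+\eta\xi'_h$ over all of $P_l$. Finish by taking $I_0=[i]$ and $y_l=v_l$ for $l<i$, with $i$ as one more exception. ◀

### A.2 Proof of the convexity lemma

**Proof of Lemma 10.** The set $U=\{\mathcal L>\tau\}$ is open, so its components are polygonally connected. By induction along a polygonal path, it suffices to show that $[y,x],[y,z]\subseteq U$ implies $[x,z]\subseteq U$. This is clear for collinear points.

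Otherwise, choose affine coordinates $(s,t)$ in their plane with $y=(0,0)$, $x=(1,0)$ and $z=(0,1)$. For small $\varepsilon>0$, both legs of the triangle $Q=\{s,t\ge0,\ s+t\le1+\varepsilon\}$ lie in $U$. Suppose that $[x,z]\not\subseteq U$. Let $p$ minimize

$$q(s,t)=s+t-\eta(s^2+t^2),\qquad 0<\eta<\varepsilon/(1+\varepsilon)^2,$$

over the compact set $Q\setminus U$. Then $q(p)\le1$, whereas $q>1$ on the hypotenuse. So $p$ is interior to $Q$.

Take $v\ne0$ in the plane with $\nabla q(p)\cdot v=0$. Then $q(p+\theta v)<q(p)$ for all $\theta\ne0$. Given any $\kappa$, shorten $v$ so that $p+\theta v\in Q$ for $|\theta|\le\kappa$. By the choice of $p$, these points lie in $U$ when $\theta\ne0$. Thus $(p,v)$ is a $\kappa$-well, contradicting bluntness. ◀

## B Two Examples

**A tractable loss that is not quasiconcave.** Let $\mathcal L(x,y)=\max\{0,\ x-\lambda|y|,\ y-\lambda|x|\}$. If $0\le\lambda\le1$, then $\mathcal L(1+t,1-t)=1-\lambda+(1+\lambda)|t|$ for $|t|\le1$, so $\mathcal L$ is sharp.

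Now let $\lambda>1$. The loss is positive at $(\varepsilon,0)$ and $(0,\varepsilon)$ and zero at their midpoint, so it is not quasiconcave near the origin. It is positive exactly on the disjoint open cones $V_1=\{x>\lambda|y|\}$ and $V_2=\{y>\lambda|x|\}$, and it is concave on each. The two segments of a $\kappa$-well must therefore lie in different cones, say $p+\theta v\in V_1$ and $p-\theta v\in V_2$ for $1\le\theta\le\kappa$.

Put $g=x-y$, $h=x+y$ and $\rho=(\lambda-1)/(\lambda+1)$. We have $h>0$ on both cones, with $\rho h<g<h/\rho$ on $V_1$ and $\rho h<-g<h/\rho$ on $V_2$. Adding these inequalities at $p\pm\theta v$ gives

$$\rho\,h(p)<\theta\,g(v)<h(p)/\rho .$$

Taking $\theta=1$ and $\theta=\kappa$ yields $\kappa<\rho^{-2}$. Hence $\mathcal L$ is blunt.

**A blunt loss that is hard.** Let $Z$ be the closed set of nonnegative reals having a decimal expansion with digits $0$ and $1$ only, and let $\mathcal L(x)=\operatorname{dist}(x,Z)$. Given $p$ and $v\ne0$, choose $i\in\mathbb Z$ with $|v|\le10^i<10|v|$. Flipping digit $i$ of a point of $Z$ nearest to $p$ shows that one of $\mathcal L(p\pm10^i)$ is at most $\mathcal L(p)$. So there is no $10$-well.

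For hardness, take an instance of positive 1-in-3-SAT [9], and let $n_e\in\{0,1,2,3\}$ count the true variables in clause $e$. The integer $\sum_e2(n_e-1)10^e$ is affine in the truth values, so it is the score of an instance with $C=2$. If all $n_e=1$, it equals $0\in Z$. Otherwise it is negative, or its lowest nonzero digit is $2$, $4$ or $8$, and it lies outside $Z$. An optimal selection therefore gives a satisfying assignment whenever one exists.
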